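# Locally Minimax Estimation of Linear Functionals With Infinitely Many Constraints: Attainment in Dominated Models and the Failure of Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article treats a linear functional of a probability measure that is known to satisfy infinitely many linear constraints. For a bounded integrand, bounded constraint functions and a dominated model, we determine the local asymptotic minimax risk, in Hájek's sense and for squared error. One exactly unbiased estimator attains it at every law. No smoothness, compactness or positivity is required. The result holds for any affine functional with finite information bounds on a dominated model closed under countable mixtures. The risk can be smaller than the variance obtained by projecting on the constraints, and we characterize when the two agree. We then show that the minimax estimator cannot in general come from weights common to all functionals. There are models in which every estimator of the distribution exceeds the minimax risk by an arbitrarily large factor for one of finitely many fixed events. Applications are given to known marginals, equal marginals and symmetry.

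## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent observations with law $Q$ on a space $\mathcal Z$ with a countably generated $\sigma$-field. Write $Pf=\int f\,dP$, and $\bar f$ for the sample mean of $f$. We wish to estimate $\theta(Q)=Q\psi$ for a bounded function $\psi$. The side information is that $Q$ belongs to
$$
\mathcal M=\{P\ll\mu:\ Pu_k=0,\ k=1,2,\dots\},\tag{1.1}
$$
where $\mu$ is a $\sigma$-finite measure and the $u_k$ are known bounded functions.

Wang and Peng (2023) use the first $m_n$ constraints $\mathbf u_n=(u_1,\dots,u_{m_n})^\top$ in the empirical likelihood (EL) weighted estimator
$$
\tilde\theta_n=\sum_{j=1}^n\pi_j\psi(Z_j),\qquad \pi_j=\frac1n\,\frac1{1+\zeta^\top\mathbf u_n(Z_j)},
$$
where $\zeta$ is chosen so that $\sum_j\pi_j\mathbf u_n(Z_j)=0$. For slowly growing $m_n$, it is asymptotically normal with variance
$$
\Sigma_0(Q;\psi)=\min_{u\in[u_\infty]}\operatorname{Var}_Q(\psi-u),\tag{1.2}
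$$
where $[u_\infty]$ is the closed span of the $u_k$ in $L_2(Q)$. Their Theorem 1.1 asserts that it is efficient. The proof takes the bounded functions to be dense in $[u_\infty]^\perp$. This can fail, and so can the conclusion (Example 2.1).

Three questions therefore arise. What is the minimal risk under arbitrary constraints? Is it attained? Can one set of weights attain it for all $\psi$? Theorem 1.1 gives the local minimax risk and shows that it is attained. Theorem 3.1 answers the last question in the negative.

Bounds under finitely many constraints go back to Koshevnik and Levit (1976) and Chamberlain (1987). Qin and Lawless (1994) showed that empirical likelihood attains them. Bickel, Ritov and Wellner (1991) and Peng and Schick (2002, 2005) treated two known or equal marginals under nondegeneracy conditions. Newey (2004) and Hristache and Patilea (2011) pass from finitely to infinitely many constraints under a spanning condition. Berrett (2024) studies overlapping marginals that are learned from auxiliary samples.

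A finite information bound need not be attainable, as Ritov and Bickel (1990) showed. The general constructions of Bickel (1982), Schick (1986) and Klaassen (1987) require a suitable estimator of the influence function. For linear functionals on convex models, Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) determined the global minimax risk up to constant factors.

The last paper is the closest to Theorem 1.1, and we borrow its use of a minimax theorem to choose a function whose sample mean is the estimator. Under its compactness assumptions, its upper bound and the van Trees inequality already give the global asymptotic constant in the root-$n$ case. Our new step is that every linear majorant of the information bound is a variance bound for an exactly unbiased estimator. The data can then choose among the majorants.

We work under the following condition, which (1.1) satisfies.

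**(M)** $\mathcal M$ is a nonempty set of laws dominated by $\mu$ and closed under countable mixtures, and $\theta:\mathcal M\to\mathbb R$ is affine.

Give $\mathcal M$ the $L_1$ distance $\|P-Q\|$, with open balls $\mathcal B(Q,\varepsilon)$. Let $\mathcal T(P)$ be the set of bounded functions $a$ such that $(1+ta)P\in\mathcal M$ for all small $|t|$. Let $\dot\theta_P(a)$ be the slope of $t\mapsto\theta((1+ta)P)$. Define
$$
\sigma^2(P)=\sup_{a\in\mathcal T(P)}\{2\dot\theta_P(a)-Pa^2\},\qquad R(Q)=\limsup_{P\to Q}\sigma^2(P).\tag{1.3}
$$
Here and below, $\limsup_{P\to Q}$ means $\lim_{\varepsilon\downarrow0}\sup_{P\in\mathcal B(Q,\varepsilon)}$. By rescaling $a$, we see that $\sigma^2(P)$ is the supremum of the Cramér–Rao bounds $\dot\theta_P(a)^2/Pa^2$. If $\theta(P)=P\psi$, then $\sigma^2(P)\le\operatorname{Var}_P\psi$.

Finally, let $\mathcal H$ be the set of functions $h$ such that $Ph=\theta(P)$ for all $P\in\mathcal M$ and $\sup_{P\in\mathcal M}Ph^2<\infty$.

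**Theorem 1.1.** *Suppose that (M) holds and that $\sigma^2(P)<\infty$ for every $P\in\mathcal M$. Then $R$ is bounded, and the following hold.*

*(a) For every sequence of estimators $T_n$, every $Q\in\mathcal M$ and every $\varepsilon>0$,*
$$
\liminf_{n\to\infty}\sup_{P\in\mathcal B(Q,\varepsilon)}nE_P(T_n-\theta(P))^2\ge R(Q).
$$
*Moreover, the set of $Q$ at which $\limsup_n nE_Q(T_n-\theta(Q))^2<R(Q)$ is meagre in $\mathcal M$.*

*(b) There are estimators $\hat\theta_n$, $n\ge2$, unbiased on $\mathcal M$, such that at every $Q\in\mathcal M$,*
$$
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal B(Q,\varepsilon)}nE_P(\hat\theta_n-\theta(P))^2=R(Q).
$$

*(c) At every $Q\in\mathcal M$, these estimators are regular and satisfy $\hat\theta_n=\bar h_Q+o_p(n^{-1/2})$, where $Qh_Q=\theta(Q)$ and $\operatorname{Var}_Qh_Q\le R(Q)$.*

*(d) At every $Q\in\mathcal M$,*
$$
R(Q)=\inf_{h\in\mathcal H}\ \limsup_{P\to Q}\operatorname{Var}_Ph.
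$$

**Remark 1.1.** The order of limits in (b) is that of Hájek (1972). The convolution-theorem bound may be smaller than $R(Q)$ at some laws, and we do not claim to attain it there. Where the two agree, (c) shows that $\hat\theta_n$ is least dispersed among regular estimators. If $\mathcal M$ is closed, as (1.1) is, the complement of a meagre set is dense. The construction of $\hat\theta_n$ uses the Hahn–Banach theorem and is not a numerical algorithm.

**Proof.** We use two facts throughout. If $f\ge0$, then $P\mapsto Pf$ is lower semicontinuous. If $\sup_{\mathcal M}Pf^2<\infty$, then $P\mapsto Pf$ is continuous, because
$$
|Pf-P'f|^2\le(Pf^2+P'f^2)\,\|P-P'\|.
$$

*Step 1: $\sigma^2$ is concave and bounded.* Let $P=wP_1+(1-w)P_2$ and $a_i\in\mathcal T(P_i)$. Define $a$ by $aP=wa_1P_1+(1-w)a_2P_2$. Then $a\in\mathcal T(P)$ and
$$
\dot\theta_P(a)=w\dot\theta_{P_1}(a_1)+(1-w)\dot\theta_{P_2}(a_2).
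$$
Jensen's inequality gives $Pa^2\le wP_1a_1^2+(1-w)P_2a_2^2$. Hence $\sigma^2$ is concave.

If $\sigma^2(P_j)\ge4^j$ for all $j\ge1$, concavity and nonnegativity would give $\sigma^2(\sum_j2^{-j}P_j)=\infty$. Thus $B=\sup\sigma^2$ is finite. At the midpoint of two laws with densities $p$ and $p'$, the score $(p-p')/(p+p')$ gives $|\theta(P)-\theta(P')|\le B+1$. So $\theta$ is bounded as well.

*Step 2: linear majorants are attained.* Call a bounded function $g$ a majorant if $\sigma^2(P)\le Pg$ on $\mathcal M$. We claim that for every majorant $g$ there is $h\in\mathcal H$ with
$$
\operatorname{Var}_Ph\le Pg\qquad\text{for all }P\in\mathcal M.\tag{1.4}
$$
The model is separable. A mixture $P_0$ of a dense sequence, with positive weights, belongs to $\mathcal M$ and dominates it.

Fix $P_1,\dots,P_k\in\mathcal M$. Let $\mathcal C$ be the set of mixtures $P_w=\sum_{i=0}^kw_iP_i$. Let $\mathcal H_{\mathcal C}$ be the convex set of $h$ with $P_ih^2<\infty$ and $P_ih=\theta(P_i)$ for $0\le i\le k$.

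Suppose first that all $w_i>0$, and write $P=P_w$. The functions $f_i=dP_i/dP$ are bounded, and their span $S$ contains the constants. Since $\theta$ is affine, $f_i\mapsto\theta(P_i)$ extends to a linear functional on $S$. Let $h\in S$ represent it in $L_2(P)$, so that $h\in\mathcal H_{\mathcal C}$.

Write $a=h-\theta(P)=\sum_i\alpha_if_i$. Then $\sum_i\alpha_i=Pa=0$, so $(1+ta)P=P_{w+t\alpha}\in\mathcal C$ for small $|t|$. Also $\dot\theta_P(a)=P(ah)=Pa^2$. Therefore
$$
\operatorname{Var}_Ph=2\dot\theta_P(a)-Pa^2\le\sigma^2(P)\le Pg.
$$

Now put
$$
F(h,w)=P_wh^2-\theta(P_w)^2-P_wg,\qquad h\in\mathcal H_{\mathcal C}.
$$
This function is convex in $h$, and concave and continuous in $w$. The finite concave function $\inf_hF(h,w)$ is nonpositive in the interior of the simplex, and hence on the whole simplex. Theorem A.1 gives $\inf_h\max_wF(h,w)\le0$. Thus, for every $\gamma>0$, the set
$$
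\mathcal K(\mathcal C,\gamma)=\{h\in L_2(P_0):\ Ph=\theta(P),\ Ph^2\le\theta(P)^2+Pg+\gamma\ \text{ for all }P\in\mathcal C\}
$$
is nonempty.

This set is convex and bounded in $L_2(P_0)$. It is also closed. Indeed, a convergent sequence has a subsequence converging $P_0$-almost everywhere. The second moment bounds pass to the limit by Fatou's lemma, and the means pass by uniform integrability.

The sets $\mathcal K(\mathcal C,\gamma)$ are therefore weakly compact. Any finitely many of them contain another one, so all of them have a common element $h$. It satisfies (1.4), and it lies in $\mathcal H$ because $\theta$ and $g$ are bounded. Taking $g\equiv B$ shows, in particular, that $\theta$ is continuous.

*Step 3: countably many majorants suffice.* Fix $Q$ and $c>R(Q)$. Choose $\varepsilon$ such that $\sigma^2\le c$ on $\mathcal B(Q,\varepsilon)$. Then
$$
\sigma^2(P)\le c+(B/\varepsilon)\|P-Q\|,\qquad P\in\mathcal M.
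$$
The left side is concave, and the right side is convex and continuous on all of $L_1(\mu)$. Separating the hypograph of the former from the open epigraph of the latter gives a continuous affine function between them. On probability measures it has the form $P\mapsto Pg$ with $g$ bounded. Thus $g$ is a majorant and $Qg\le c$.

Conversely, every majorant satisfies $Qg\ge R(Q)$ by continuity. For each rational $c$, the set $\{R<c\}$ is therefore the union of the open sets $\{P:Pg<c\}$ over all majorants $g$. By separability, countably many of these sets have the same union. We obtain majorants $g_1,g_2,\dots$ with
$$
R(P)=\inf_kPg_k\qquad\text{for all }P\in\mathcal M.\tag{1.5}
$$

Let $h_k$ correspond to $g_k$ in (1.4). For any $h\in\mathcal H$ we have $\dot\theta_P(a)=P(ah)$, and hence
$$
\sigma^2(P)\le\operatorname{Var}_Ph.\tag{1.6}
$$
Together, (1.4)–(1.6) prove (d).

*Step 4: the lower bounds.* Take $P\in\mathcal B(Q,\varepsilon)$ and $a\in\mathcal T(P)$ with $Pa^2>0$. For small $t_0$, the laws $(1+ta)P$, $|t|\le t_0$, lie in the ball. Their Fisher information is at most $Pa^2/(1-t_0\|a\|_\infty)$. Apply Theorem A.2, and let $n\to\infty$ and then $t_0\to0$. The resulting lower bound is $\dot\theta_P(a)^2/Pa^2$. Taking suprema proves the first claim in (a).

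The risk of an estimator is lower semicontinuous in $P$, being the increasing limit of its truncated versions. Hence the sets
$$
D_{c,N}=\{P:\ nE_P(T_n-\theta(P))^2\le c\ \text{ for all }n\ge N\}
$$
are closed. By the first claim, $R\le c$ on their interiors. A law whose limiting risk is below $R$ thus lies on the boundary of some $D_{c,N}$ with $c$ rational. These boundaries are nowhere dense, which completes (a).

*Step 5: the estimator.* Put $n_0=\lfloor\sqrt n\rfloor$. Let $K_n\to\infty$ so slowly that
$$
e_n=n_0^{-1/2}\sum_{k\le K_n}\|g_k\|_\infty\to0.
$$
Let $\hat k$ be the first minimizer of $\sum_{j\le n_0}g_k(Z_j)$ over $k\le K_n$, and set
$$
\hat\theta_n=\frac1{n-n_0}\sum_{j>n_0}h_{\hat k}(Z_j).
$$
This estimator is unbiased given the first $n_0$ observations. The largest error of the $K_n$ pilot means has expectation at most $e_n$. Hence, for all $P\in\mathcal M$,
$$
(n-n_0)\operatorname{Var}_P\hat\theta_n\le E_P(Pg_{\hat k})\le\min_{k\le K_n}Pg_k+2e_n.\tag{1.7}
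$$
On $\mathcal B(Q,\varepsilon)$ we have $Pg_k\le Qg_k+\varepsilon\|g_k\|_\infty$. Now (1.5), (1.7) and (a) give (b).

*Step 6: the expansion.* Apply (1.6) to $(h_k+h_l)/2$. The parallelogram identity gives
$$
P(h_k-h_l)^2\le2\{Pg_k+Pg_l-2\sigma^2(P)\}.
$$
Let $P\to Q$ with $\sigma^2(P)\to R(Q)$. By lower semicontinuity,
$$
Q(h_k-h_l)^2\le2\{Qg_k+Qg_l-2R(Q)\}.
$$
Along indices with $Qg_l\to R(Q)$, the $h_l$ thus converge in $L_2(Q)$ to some $h_Q$. This limit has mean $\theta(Q)$ and variance at most $R(Q)$. It satisfies $Q(h_k-h_Q)^2\le2\{Qg_k-R(Q)\}$ for all $k$. By (1.7), the expectation of $Q(h_{\hat k}-h_Q)^2$ tends to zero. Since $n_0/n\to0$, the expansion in (c) follows.

Finally, take a path in $\mathcal M$ with $(\sqrt{p_t}-\sqrt q)/t\to a\sqrt q/2$ in $L_2(\mu)$. The functions $h_k(\sqrt{p_t}+\sqrt q)$ are bounded in $L_2(\mu)$ and converge weakly to $2h_k\sqrt q$. Hence
$$
\frac{\theta(P_t)-\theta(Q)}t\to Q(ah_k)\qquad\text{for every }k.
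$$
The limit therefore equals $Q(ah_Q)$, and Le Cam's third lemma gives regularity. $\square$

Section 2 compares $R$ with the variance of the EL-weighted estimator. Section 3 shows that locally minimax weights need not exist. Sections 4 and 5 treat known marginals, equal marginals and symmetry. Three quoted results are stated in the Appendix.

## 2. The EL-weighted estimator and implied constraints

Return to the model (1.1), and write $R(Q;\psi)$ for the bound belonging to $\theta(P)=P\psi$. The listed constraints may force others. Define the space of *implied constraints* by
$$
\mathcal V=\Big\{v:\ Pv=0\text{ for all }P\in\mathcal M,\ \ \sup_{P\in\mathcal M}Pv^2<\infty\Big\}.
$$
Then $\mathcal H=\psi-\mathcal V$, and Theorem 1.1(d) becomes
$$
R(Q;\psi)=\inf_{v\in\mathcal V}\ \limsup_{P\to Q}\operatorname{Var}_P(\psi-v).\tag{2.1}
$$

**Theorem 2.1.** *Let $\mathcal M$ be given by (1.1), with bounded constraint functions.*

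*(a) For every $Q\in\mathcal M$ and bounded $\psi$, $R(Q;\psi)\le\Sigma_0(Q;\psi)$. Equality holds at $Q$ for all bounded $\psi$ if and only if $\mathcal V\subset[u_\infty]$ in $L_2(Q)$.*

*(b) The list $(u_k)$ can be enlarged to a sequence $(v_k)$ in $\mathcal V$ with the following property. The variance $\Sigma_1(Q;\psi)$ obtained by using $(v_k)$ in (1.2) is at most $R(Q;\psi)$ for all $Q\in\mathcal M$ and all bounded $\psi$. Outside one meagre set of laws, it equals $R(Q;\psi)$ for all bounded $\psi$.*

**Remark 2.1.** Fix $Q$ and orthonormalize either list in $L_2(Q)$, discarding redundant terms. This does not change the EL weights. A diagonal argument shows that the conditions of Theorem A.3 hold when $m_n$ grows slowly enough, at a rate depending on $Q$ and $\psi$. Thus $\Sigma_0$ and $\Sigma_1$ are asymptotic variances of EL-weighted estimators. If $R<\Sigma_0$, Theorem 1.1(c) supplies a regular estimator with smaller variance than the one based on $(u_k)$.

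**Proof of Theorem 2.1.** For a finite linear combination $u$ of the $u_k$, the map $P\mapsto\operatorname{Var}_P(\psi-u)$ is continuous. So (2.1) gives $R\le\Sigma_0$. It also gives $R\ge\inf_{v\in\mathcal V}\operatorname{Var}_Q(\psi-v)$, and hence equality if $\mathcal V\subset[u_\infty]$.

Suppose instead that some $v\in\mathcal V$ has a nonzero component $a$ orthogonal to $[u_\infty]$. Take $\psi=\operatorname{sign}a$ and $C=\sup_{\mathcal M}Pv^2$. The map $P\mapsto P\{(\psi-u)v\}$ is continuous. Using $u+tv$ in (2.1) therefore gives
$$
R(Q;\psi)\le\operatorname{Var}_Q(\psi-u)-2tQ\{(\psi-u)v\}+Ct^2.
$$
Let $u$ tend to the projection of $\psi$ on $[u_\infty]$. The right side tends to $\Sigma_0-2tQ|a|+Ct^2$, which is less than $\Sigma_0$ for small $t>0$. This proves (a).

For (b), let $(\psi_j)$ list the rational simple functions over a countable generating algebra. These are dense in every $L_2(Q)$. Let $h_{jk}$ be the functions of Step 3 for the integrand $\psi_j$, and add all $\psi_j-h_{jk}$ to the list. By (1.4) and (1.5), $\Sigma_1(Q;\psi_j)\le R(Q;\psi_j)$.

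Consider the countably many maps $P\mapsto\operatorname{Var}_P(\psi_j-v)$, where $v$ is a finite rational combination of the $v_k$. Each is finite and lower semicontinuous. So all are continuous outside one meagre set. At a common continuity point, (2.1) gives $R(Q;\psi_j)\le\Sigma_1(Q;\psi_j)$.

Both $R^{1/2}$ and $\Sigma_1^{1/2}$ are seminorms in $\psi$, bounded by the $L_2(Q)$ norm. The two inequalities therefore extend to all bounded $\psi$. $\square$

The next example is in the spirit of the example of Simons (1977) on sums of three random variables.

**Example 2.1.** Let $\mathcal Z$ consist of $z_*=(0,0,1)$ and, for $k\ge0$, the three points
$$
(2^k,2^k,2^{k+1}),\qquad(2^k,0,2^k),\qquad(0,2^k,2^k).
$$
Let $Q$ give mass $1/2$ to $z_*$ and $3^{-k}/9$ to each point of level $k$. Suppose that the laws of the three coordinates $Y_1,Y_2,Y_3$ are known. They have finite means, and
$$
\psi:=\mathbf 1_{\{z_*\}}=Y_3-Y_1-Y_2.
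$$
Hence $P\psi=1/2$ throughout the model, and $R(Q;\psi)=0$.

Let the signed measure $\omega$ give mass $2$ to $z_*$ and masses $2^{-k},-2^{-k},-2^{-k}$ to the points of level $k$. Its three marginals vanish. The function $a=d\omega/dQ$ satisfies
$$
Qa^2=8+27\sum_{k\ge0}(3/4)^k=116,\qquad Q(a\psi)=2,\qquad E(a\mid Y_i)=0.
$$
Thus $\Sigma_0(Q;\psi)\ge4/116=1/29$, and the EL-weighted estimator is not efficient.

## 3. Locally minimax weights need not exist

Theorem 2.1(b) concerns the asymptotic variance at a fixed law. For one functional at a time, Theorem 1.1 also controls the risk at nearby laws. We now show that common weights cannot do so, even up to a universal constant.

By an *estimator of the distribution* we mean any finite signed measure $\hat Q_n$ computed from the data. This includes $\sum_j\pi_j\delta_{Z_j}$ for any weights, as well as estimators that put mass outside the sample. It may be designed with full knowledge of the model and of the events of interest. On a countable space, write $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$.

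**Theorem 3.1.** *For every integer $d\ge1$ there are a model (1.1) on a countable space, with bounded constraint functions, a law $Q\in\mathcal M$, a family $\mathcal A$ of subsets of a set of $64d^3$ points, and a number $\tau>0$ with the following properties.*

*(a) For each $A\in\mathcal A$ and each $n$, there is an unbiased estimator of $P(A)$ with variance at most $\tau/n$ throughout $\mathcal M$. In particular, $R(Q;\mathbf 1_A)\le\tau$.*

*(b) For every $n\ge4d$ and every estimator of the distribution $\hat Q_n$,*
$$
\max_{A\in\mathcal A}\ \sup_{P\in\mathcal M:\ H^2(P,Q)\le16d/n}\ nE_P\big(\hat Q_n(A)-P(A)\big)^2\ \ge\ \frac d{33}\,\tau.
$$

**Remark 3.1.** The upper bound holds over the whole model, while the lower bound uses only alternatives at distance $O(n^{-1/2})$. The gap is therefore present for shrinking Hellinger neighborhoods as well as fixed ones. In the regular theory, sums of efficient estimators are efficient (van der Vaart, 1998, Section 25.7). Here, adding the locally minimax estimators of the point probabilities can lose an arbitrarily large factor. The loss is at least of the order of the cube root of the number of points. We do not know the sharp order.

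The proof rests on the classical fact that Rademacher spans are not uniformly complemented in $L_1$. It shows up here as a good unbiased estimator that depends nonlinearly on the functional. To prevent learning from the data, we use many cells with independent random signs, a familiar lower-bound device (compare Ritov and Bickel, 1990). The construction is repeated at every scale.

**Proof of Theorem 3.1.** *Step 1: the model.* Let $s$ be the mean absolute value of a sum of $d$ independent random signs. The fourth moment of the sum is at most $3d^2$, so Hölder's inequality gives $d/3\le s^2\le d$. Put
$$
N=32d^2,\qquad r=Nd,\qquad\eta=\frac1{4r+2},\qquad\eta_k=\eta\,8^{-k}.
$$
A vector in $\mathbb R^r$ will be indexed either by coordinates $a\le r$ or by blocks $i\le N$ of length $d$.

The space $\mathcal Z$ consists of:

- the sets $B_k=\{(k,i,w):i\le N,\ w\in\{-1,1\}^d\}$, for $k\ge1$;
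- points $z_{ka}^+$ and $z_{ka}^-$, for $k\ge0$ and $a\le r$;
- points $b_k$, for $k\ge1$;
- one further point $z_*$.

For a law $P$, define $\alpha_k\in\mathbb R$ and $\beta_k,t_k\in\mathbb R^r$ by
$$
\alpha_k=4^kP(B_k),\qquad\beta_{ki}=4^k\sum_wP(k,i,w)\,w,\qquad t_{ka}=2^{-k}\,\frac{P(z_{ka}^+)-P(z_{ka}^-)}{2\eta_k}.
$$
The model is defined by the equations
$$
P(k,i,w)-P(k,i,-w)=2^{1-d}4^{-k}\,w\cdot\beta_{ki}\qquad(k\ge1),\tag{3.1}
$$
$$
P(z_{ka}^+)+P(z_{ka}^-)=2\eta_k,\qquad t_k-t_{k+1}=2^{-k-1}\beta_{k+1}\qquad(k\ge0),\tag{3.2}
$$
$$
\alpha_1+\dots+\alpha_k+P(b_k)/\eta_k=1\qquad(k\ge1).\tag{3.3}
$$
Each involves finitely many point probabilities, and so has the form $Pu=0$ with $u$ bounded.

By (3.2), $|t_{ka}|\le2^{-k}$. Hence every $P\in\mathcal M$ satisfies
$$
t_0=\sum_{k\ge1}2^{-k}\beta_k,\qquad\sum_{k\ge1}\alpha_k\le1.\tag{3.4}
$$
The points $z_{ka}^\pm$ and $b_k$ have total mass at most $4/7$. Let $Q$ give mass $\eta_k$ to each of them and the remaining mass to $z_*$. Then $Q\in\mathcal M$.

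For $c\in\{-1,1\}^r$, let $A_c$ contain $z_{0a}^+$ when $c_a=1$ and $z_{0a}^-$ when $c_a=-1$. These sets form $\mathcal A$, and
$$
P(A_c)=\eta\,(r+c\cdot t_0).
$$

*Step 2: one event at a time.* Define
$$
h_c(k,i,w)=2^k\,\frac ds\,\operatorname{sign}(c_i\cdot w),
$$
and let $h_c=0$ outside the sets $B_k$. By symmetry, $2^{-d}\sum_ww\operatorname{sign}(c_i\cdot w)=(s/d)c_i$. Thus (3.1) and (3.4) give
$$
Ph_c=\sum_k2^{-k}c\cdot\beta_k=c\cdot t_0,\qquad Ph_c^2\le\frac{d^2}{s^2}\sum_k\alpha_k\le3d.
$$
The estimator $\eta(r+\bar h_c)$ proves (a) with $\tau=3d\eta^2$.

*Step 3: two families of alternatives.* Choose $K\ge1$ such that $\lambda=n4^{-K}\in[d,4d)$. For $x\in\{-1,1\}^d$, define two laws on the cube by
$$
F_x(w)=2^{1-d}\,\frac{(x\cdot w)_+}{s},\qquad G_x=\tfrac12(\delta_x+\delta_{-x}).
$$
Their means are $x/s$ and $0$, and $F_x(w)-F_x(-w)=2^{1-d}\,w\cdot x/s$.

For $c\in\{-1,1\}^r$, put
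$$
P_c^1(K,i,w)=4^{-K}N^{-1}F_{c_i}(w),\qquad P_c^0(K,i,w)=4^{-K}N^{-1}G_{c_i}(w),
$$
and give no mass to the other $B_k$. Then (3.1) holds, with $\beta_K=c/(sN)$ for $P_c^1$ and $\beta_K=0$ for $P_c^0$.

The constraints determine the remaining masses. For $k<K$, the points $z_{ka}^\pm$ receive $\eta_k(1\pm2^{k-K}\beta_{Ka})$ and $b_k$ receives $\eta_k$. For $k\ge K$, they receive $\eta_k$ and $0$. The mass left for $z_*$ is positive and is the same for all these laws. So they belong to $\mathcal M$.

Let $\tilde P_c$ be obtained from $P_c^1$ by resetting the mass of every $z_{ka}^\pm$ to $\eta_k$. It need not lie in $\mathcal M$. Under $P_c^1$ we have $|\beta_K|^2\le3/N$, and $|2^{k-K}\beta_{Ka}|\le1/2$ for $k<K$. Hence
$$
\chi^2:=\sum_z\frac{(\tilde P_c(z)-P_c^1(z))^2}{P_c^1(z)}\le4\sum_{k<K}\eta_k4^{k-K}|\beta_K|^2\le\frac{24\eta}N\,4^{-K}.\tag{3.5}
$$
In particular, $n\chi^2\le3\eta/d$ and $(1+\chi^2)^n\le2$.

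Each of the four sets $B_K$, $\{z_{ka}^\pm\}$, $\{b_k\}$ and $\{z_*\}$ contributes at most $4^{-K}$ to $H^2(P_c^j,Q)$. So $H^2(P_c^j,Q)\le16d/n$ for $j=0,1$.

*Step 4: the lower bound.* Let $L$ be the left side in (b). We may assume that it is finite. Put $\rho=L/(\lambda\eta^2)$, and define $T\in\mathbb R^r$ by
$$
T_a=2^K\,\frac{\hat Q_n(z_{0a}^+)-\hat Q_n(z_{0a}^-)}{2\eta}.
$$
Additivity of $\hat Q_n$ gives $c\cdot T=2^K\{\hat Q_n(A_c)-\hat Q_n(A_{-c})\}/(2\eta)$. The corresponding true value is $c\cdot\beta_K$. Therefore
$$
E_{P_c^1}(c\cdot T-d/s)^2\le\rho,\qquad E_{P_c^0}(c\cdot T)^2\le\rho.
$$
The Cauchy–Schwarz inequality and (3.5) then give
$$
E_{\tilde P_c}|c\cdot T-d/s|\le\sqrt{2\rho}.\tag{3.6}
$$
Since the sign vectors span $\mathbb R^r$, the same reasoning shows that $T$ is square integrable under each $P_c^j$ and integrable under each $\tilde P_c$.

Now draw $c$ uniformly, and sample either from $\tilde P_c$ or from $P_c^0$. Denote the observations in $B_K$ by $(K,I_l,W_l)$. Their expected number is $\lambda$. Let $D$ be the event that the $I_l$ are distinct. Its probability is at least $1-\lambda^2/(2N)\ge3/4$.

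Averaging either $F_x$ or $G_x$ over $x$ gives the uniform law. Outside $B_K$, the laws $\tilde P_c$ and $P_c^0$ agree and do not depend on $c$. Thus the two mixture laws of the sample coincide on $D$. Consequently
$$
X=\mathbf 1_D\sum_lW_l\cdot T_{I_l}
$$
has the same expectation under both.

Given a sample in $D$, the blocks $c_i$ are independent, and the unobserved blocks are uniform. In the first mixture, $c_{I_l}$ has conditional law $F_{W_l}$, with mean $W_l/s$. By (3.6),
$$
EX=s\,E(\mathbf 1_D\,c\cdot T)\ge\tfrac34d-s\sqrt{2\rho}.
$$
In the second mixture, $c_{I_l}=\pm W_l$ with equal conditional probabilities. The cross terms in $(c\cdot T)^2$ vanish, and so
$$
\rho\ge E\Big\{\mathbf 1_D\sum_l(W_l\cdot T_{I_l})^2\Big\}\ge\frac{(EX)^2}\lambda.
$$
Since $s^2\le d\le\lambda$, these inequalities give $(1+\sqrt2)\sqrt{\lambda\rho}\ge3d/4$. Thus $\lambda\rho\ge d^2/11$, and
$$
L\ge\eta^2d^2/11=d\tau/33.\qquad\square
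$$

## 4. Efficient estimation of linear functionals with known marginals

Let $\mathcal Z$ be a finite product of standard Borel spaces, and let $\mu$ be a product measure. Let $J_1,\dots,J_k$ be sets of coordinates that cover all coordinates, with none containing another. The model $\mathcal M$ consists of the laws $P\ll\mu$ that have the same marginal as $Q$ on every $J_l$. It is of the form (1.1), and $[u_\infty]$ is the closure of the sum of the centered marginal $L_2$ spaces.

For an unbounded integrand, a moment restriction is needed to control the risk over a neighborhood. We use
$$
\mathcal M_C=\{P\in\mathcal M:\ P\psi^4\le C\},\qquad C>Q\psi^4.
$$
Theorem 1.1 applies to this model, since $\sigma^2\le C^{1/2}$.

**Theorem 4.1.**

*(a) Suppose that some law in $\mathcal M$ has a density, with respect to a product probability measure, that lies between two positive constants. Then $R=\Sigma_0$ at every law in $\mathcal M$, for every bounded $\psi$.*

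*(b) If $k=2$, then $R(Q;\psi)=\Sigma_0(Q;\psi)$ in $\mathcal M_C$, for every $Q$ and $\psi$ with $Q\psi^4<C$.*

*(c) For every scheme with $k\ge3$, the spaces, $Q$ and an unbounded $\psi$ can be chosen so that $Q\psi^4<\infty$ and $R(Q;\psi)=0<\Sigma_0(Q;\psi)$ in every $\mathcal M_C$.*

**Remark 4.1.** Condition (K) of Wang and Peng (2023) bounds the true law from below by a multiple of a product measure. The condition in (a) involves only the known marginals. It always holds for disjoint marginals, and it covers uniform two-way marginals in any dimension. The efficiency bound in their bivariate theorem is thus unaffected by Example 2.1.

**Proof of Theorem 4.1.** (a) Let $P^*\in\mathcal M$ satisfy $\gamma\Pi\le P^*\le\Pi/\gamma$, where $\Pi$ is a product probability measure. Every $Q\in\mathcal M$ is dominated by $\mu$ and has one-dimensional marginals equivalent to those of $\Pi$. Hence $Q\ll\Pi$. Also $Q_{J_l}\le\Pi_{J_l}/\gamma$.

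Let $\Lambda$ be the projection in $L_2(\Pi)$ onto the Hoeffding components whose index sets lie in no $J_l$. It is a finite linear combination of conditional expectations, so it preserves boundedness. For bounded $f$ and small $|t|$, we therefore have $P^*+t(\Lambda f)\Pi\in\mathcal M$.

Any $v\in\mathcal V$ lies in $L_2(\Pi)$ and satisfies $\Pi(v\,\Lambda f)=0$ for all bounded $f$. Thus $\Lambda v=0$. So $v$ is a sum of functions in the spaces $L_2(\Pi_{J_l})\subset L_2(Q_{J_l})$. After centering the terms, Theorem 2.1(a) applies.

(b) Formula (2.1) holds with $\mathcal V$ defined from $\mathcal M_C$. For bounded $u$, the fourth moment bound makes $P\mapsto\operatorname{Var}_P(\psi-u)$ continuous. As before, it suffices to prove $\mathcal V\subset[u_\infty]$.

Write $Z=(X,S,Y)$, where the laws of $(X,S)$ and $(S,Y)$ are known. Let $Z'=(X',S,Y')$ be a conditionally independent copy of $Z$ given $S$, under $Q$. Put $Z^1=(X,S,Y')$ and $Z^2=(X',S,Y)$. Their laws are dominated by $\mu$.

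Fix $v\in\mathcal V$. Let $D$ be any event on which $|\psi|+|v|$ is bounded at $Z^1$ and $Z^2$. For small $t>0$, the measure
$$
Q+tE\{\mathbf 1_D(\delta_{Z^1}+\delta_{Z^2}-\delta_Z-\delta_{Z'})\}
$$
belongs to $\mathcal M_C$, and so integrates $v$ to zero. As $D$ is arbitrary,
$$
v(Z)=v(Z^1)+v(Z^2)-v(Z')\qquad\text{almost surely}.
$$
Represent $(X',Y')$ as a measurable function of $S$ and a uniform variable independent of $Z$. By Fubini's theorem we may fix that variable. This gives $v=f(X,S)-g(S,Y)$ almost surely, with $f$ and $g$ finite and measurable.

Truncate both $f$ and $g$ to $[-j,j]$. The difference of the truncations is bounded by $|v|$ in absolute value, so it converges to $v$ in $L_2(Q)$. Centering shows that $v\in[u_\infty]$.

(c) We embed Example 2.1 by additive secret sharing. Partition the circle $\mathbb R/\mathbb Z$ into intervals labelled $0,1,2,4,\dots$. Given $(Y_1,Y_2,Y_3)$, let $U_1,U_2,U_3$ be independent and uniform on the intervals with these labels.

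For $l=1,2,3$, independently split $U_l$ into shares indexed by $i\in J_l$, uniform subject to having sum $U_l$. Let the $i$th coordinate of $Z$ consist of all shares with index $i$. It is constant if there are none. The law $Q$ of $Z$ has a density with respect to product Lebesgue measure.

The coordinates in $J_l$ determine $Y_l$, for $l\le3$. Any proper subset of the shares of one $U_l$ is uniform, and is independent of $(U_1,U_2,U_3)$ and of the shares of the other two. No set in the scheme contains another. Hence the function $a$ of Example 2.1 has conditional mean zero given the coordinates in any $J_l$.

Define $\psi=Y_3-Y_1-Y_2$ on the whole space. It takes the values $0$ and $1$ under $Q$, and $\Sigma_0\ge1/29$ as before. The known marginals give $P\psi=1/2$ for all $P\in\mathcal M$, so $R=0$. $\square$

## 5. Efficient estimation of linear functionals with equal marginals or symmetry

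Any equality between marginals is satisfied by the laws that are invariant under permutations of the coordinates. Symmetry of a linear combination about a known value is satisfied by the laws that are invariant under a suitable reflection. One argument covers both kinds of side information.

**Theorem 5.1.** *Let $\mathcal M$ be given by (1.1), with bounded constraint functions. Suppose that a finite group $\Gamma$ acts measurably on $\mathcal Z$ and preserves $\mu$, and that every $\Gamma$-invariant law dominated by $\mu$ belongs to $\mathcal M$. Then $R(Q;\psi)=\Sigma_0(Q;\psi)$ for every $Q\in\mathcal M$ and every bounded $\psi$.*

**Proof of Theorem 5.1.** Let $a\in L_2(Q)$ be nonzero, centered and orthogonal to $[u_\infty]$. Put
$$
\nu=\sum_{\gamma\in\Gamma}(|a|Q)\circ\gamma^{-1}.
$$
Both $\nu$ and $\nu+aQ$ are nonzero finite nonnegative measures. They are dominated by $\mu$ and integrate every $u_k$ to zero. After normalization they belong to $\mathcal M$.

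Every $v\in\mathcal V$ therefore integrates to zero under both, and so $Q(av)=0$. Since $Qv=0$, it follows that $\mathcal V\subset[u_\infty]$. Theorem 2.1(a) completes the proof. $\square$

## Appendix

**Theorem A.1** (Fan, 1953). *Let $\mathcal X$ be a convex set and $\mathcal W$ a compact convex set. Let $F:\mathcal X\times\mathcal W\to\mathbb R$ be convex in its first argument, and concave and upper semicontinuous in its second. Then $\inf_x\max_wF(x,w)=\max_w\inf_xF(x,w)$.*

**Theorem A.2** (van Trees; see Gill and Levit, 1995). *Let $P_t=(1+ta)P$ for $|t|\le t_0$, where $Pa=0$ and $t_0\|a\|_\infty<1$. Suppose that the Fisher information is at most $I$, and that $t\mapsto\theta(P_t)$ is affine with slope $b$. Then every estimator based on $n$ observations satisfies*
$$
\sup_{|t|\le t_0}E_{P_t}(T_n-\theta(P_t))^2\ge\frac{b^2}{nI+\pi^2/t_0^2}.
$$

The last result is used only to interpret $\Sigma_0$ and $\Sigma_1$ as asymptotic variances.

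**Theorem A.3** (the normality statement in Wang and Peng, 2023, Theorem 1.1). *Let $m_n\to\infty$ and $Q\mathbf u_n=0$. Let the eigenvalues of $Q(\mathbf u_n\mathbf u_n^\top)$ be bounded away from zero and infinity. Suppose that*
$$
\max_{j\le n}|\mathbf u_n(Z_j)|=o_p(m_n^{-3/2}n^{1/2}),
$$
$$
\big\|\overline{\mathbf u_n\mathbf u_n^\top}-Q(\mathbf u_n\mathbf u_n^\top)\big\|_{\rm op}=o_p(m_n^{-1}),\qquad\big|\overline{\psi\mathbf u_n}-Q(\psi\mathbf u_n)\big|=o_p(m_n^{-1/2}).
$$
*Then $\sqrt n(\tilde\theta_n-\theta(Q))\Rightarrow\mathcal N(0,\Sigma_0(Q;\psi))$.*
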